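\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.3in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ds}{\textup{d}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\tO}{\tilde O}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Test}{\textup{\textsc{Test}}}
\newcommand{\Clip}{\textup{\textsc{Clip}}}
\newcommand{\OneHop}{\textup{\textsc{OneHop}}}
\newcommand{\TwoHops}{\textup{\textsc{TwoHops}}}
\newcommand{\ThreeSeeds}{\textup{\textsc{ThreeSeeds}}}

\begin{document}

\title{Densest $k$-Subgraph in Near-Linear Time\\ with Self-Generated Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized $\tO(n^{3/10})$-approximation for the densest $k$-subgraph problem and its at-most-$k$ variant that runs in $\tO(m+n)$ time. To our knowledge, the best ratio previously known in near-linear time was the greedy bound $O(\sqrt n)$. The new ratio is also better than the classical polynomial-time ratio of about $n^{1/3}$ due to Feige, Kortsarz, and Peleg. The algorithm computes its own weak prediction of the optimum and completes it greedily. As a consequence, the learning-augmented algorithm of Bui, Nguyen, and Vu can be made robust to arbitrary prediction errors with polylogarithmic overhead in time.
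\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges, and let $2\le k\le n$. For $Z\subseteq V$, write $e(Z)$ for the number of edges inside $Z$ and
\[
\ds(Z)=\frac{e(Z)}{|Z|}
\]
for its density. The \emph{densest $k$-subgraph} problem is to maximize $e(Z)$ over sets of $k$ nodes; we denote the maximum by $\Opt$. The \emph{densest at-most-$k$ subgraph} problem is to maximize $\ds(Z)$ over sets of at most $k$ nodes. An $\alpha$-approximation attains at least a $1/\alpha$ fraction of the optimum.

Bui, Nguyen, and Vu \cite{BNV} showed that an accurate prediction of the densest at-most-$k$ subgraph can be repaired, in linear time, into a nearly optimal solution. When there is no size constraint, they protect against a bad prediction by also running Charikar's linear-time algorithm \cite{Charikar}. With the size constraint they give no such protection. They also point out that predictors perform poorly when $k$ is much smaller than $n$.

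This raises a basic question: \emph{how well can these problems be approximated in near-linear time when no useful prediction is supplied?} The strongest polynomial-time algorithms enumerate tuples of nodes and search the graph once per tuple, so they are far too slow for this purpose.

\paragraph{The pitfall of trying every guess.}
A graph offers predictions of its own. If a \emph{seed} node belongs to the optimum, then its neighborhood is correlated with the optimum. The difficulty is the cost of checking all the wrong seeds.

For an informal illustration, plant $K_{k,k}$ in a random graph of edge probability $1/k$, so that $m\approx n^2/k$. We would like a set of at most $k$ nodes that contains several planted nodes.

A random $k$-subset of a correct seed's neighborhood contains about $k^3/n$ planted nodes. This is too few when $k\ll n^{1/3}$. The common neighborhood of two correct seeds is good enough, but we must then try $(n/k)^2$ pairs. Even if the candidates and their neighbors are both subsampled at rate $1/k$, checking one pair touches about $n^2/k^5$ edges. The total, $n^4/k^7$, exceeds $m$ when $k\ll n^{1/3}$. So both approaches stop at the ratio $n^{1/3}$.

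We will instead draw two seeds from the neighborhood of a third, and check them only inside that neighborhood. In the example this costs $n^5/k^{11}$, which is at most $m$ when $k\ge n^{3/10}$. Our task is to obtain the same accuracy and running time on every graph.

\paragraph{Related work.}
Taking arbitrary edges gives an $O(k)$-approximation for densest $k$-subgraph, and greedy methods give $O(n/k)$ \cite{AITT,FKP}. Together they give $O(\sqrt n)$ in linear time. We know of no better worst-case ratio in near-linear time.

In polynomial time, Kortsarz and Peleg \cite{KP} obtained $\tO(n^{0.3885})$. Feige, Kortsarz, and Peleg \cite{FKP} obtained a ratio slightly below $n^{1/3}$, and Goldstein and Langberg \cite{GL} obtained $n^{0.3159}$. Bhaskara et al.\ \cite{BCCFV} achieved $O(n^{1/4+\epsilon})$ in time $n^{O(1/\epsilon)}$. They also identified a planted instance with $k=\sqrt n$ on which the exponent $1/4$ is conjectured to be optimal for polynomial time. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves $n^{1/(\log\log n)^c}$, for some constant $c$ \cite{Manurangsi}.

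Known fast algorithms give guarantees of other kinds. The unconstrained problem has a linear-time approximation scheme \cite{GT}. Low-rank methods have error bounds that depend on the spectrum of the input \cite{PMDC}. The local algorithm of Kapralov et al.\ \cite{KLLW} achieves a constant ratio for a bipartite notion of density, but returns $O(k^{2+\epsilon})$ nodes. Shingling \cite{GKT} is a scalable heuristic based on sampled common neighborhoods.

\paragraph{Our results.}
The notation $\tO(\cdot)$ hides powers of $\log n$. An event holds \emph{with high probability} if it fails with probability $n^{-\omega(1)}$.

\begin{theorem}[Main result 1]\label{thm:main}
There is a randomized $\tO(m+n)$-time algorithm for densest $k$-subgraph that, with high probability, achieves the approximation ratio
\begin{enumerate}
\item $\tO(n^{3/10})$ for every $k$,
\item $\tO(n^{2/7})$ when $k\ge n^{1/3}$,
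\item $\tO(n^{1/4})$ when $k=\Theta(\sqrt n)$.
\end{enumerate}
\end{theorem}

Part 1 lowers the near-linear-time exponent from $0.5$ to $0.3$, compared with the conjectured polynomial-time limit of $0.25$. Part 3 reaches that limit at the value of $k$ for which it is conjectured.

For the learning-augmented setting, we measure an arbitrary prediction as follows.

\begin{definition}
Fix a densest at-most-$k$ subgraph $H^\star$. A nonempty set $S\subseteq V$ has \emph{precision} $p=|S\cap H^\star|/|S|$ and \emph{recall} $r=|S\cap H^\star|/|H^\star|$.
\end{definition}

\begin{theorem}[Main result 2]\label{thm:robust}
There is a randomized $\tO(m+n)$-time algorithm that takes $G$, $k$, and any nonempty set $S$, and with high probability returns at most $k$ nodes of density at least
\[
\max\left\{\frac{\min\{p,r\}}{32},\ \frac{1}{\tO(n^{3/10})}\right\}\cdot \ds(H^\star).
\]
The algorithm is not told $p$ or $r$.
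\end{theorem}

The second term provides \textbf{robustness}, and it is the new part of this theorem. The first term is a short combination of known greedy arguments. Running the algorithm of \cite{BNV} alongside ours and keeping the denser output retains their near-optimal \textbf{consistency} guarantee.

\paragraph{Techniques.}
We run many small tests around random seeds. Each test keeps only a subgraph of polylogarithmic minimum degree. If the kept nodes ever number more than $k$, they already yield a good solution. Otherwise they form one prediction of size at most $k$, and we show that it touches enough edges of the optimum. Hence the expensive greedy completion is performed once, rather than once per guess. The same tests bound the degrees inside each neighborhood that we explore, which controls the running time on arbitrary graphs.

Several ingredients are known. Greedy completion, deletion of the highest-degree nodes, and the use of one seed's neighborhood appear in \cite{FKP}. Two-step neighborhoods, common neighborhoods, and the dichotomy between expansion and local density appear in \cite{BCCFV}. Peeling is used to control degrees in \cite{KLLW}. Our edge sampling follows \cite{MTVV}, and our count of pairs with few common neighbors is standard in dependent random choice \cite{FS}. The contributions here are the accumulation of subsampled tests into one prediction, the nested three-seed predictor, and their worst-case analysis.

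\paragraph{Paper organization.}
Section~\ref{sec:complete} turns a prediction into a solution, and Section~\ref{sec:tests} describes how tests build a prediction. Sections~\ref{sec:one} and~\ref{sec:three} analyze the predictors. Section~\ref{sec:final} proves the two theorems.

\section{Algorithms}

For a graph $F$, let $N_F(v)$ be the neighborhood of $v$, and let $N_F(S)=\bigcup_{v\in S}N_F(v)$. A set $S$ \emph{touches} an edge if it contains at least one endpoint. Let $F\langle S\rangle$ be the subgraph formed by the edges of $F$ that $S$ touches. We write $e(v,S)=|N_G(v)\cap S|$.

We assume that $n$ exceeds a sufficiently large constant, and we set
\[
L=\lceil\log_2 n\rceil,\qquad \gamma=L^2,\qquad K=L^4,\qquad
\Lambda=\text{the least power of two that is at least }L^9.
\]
To \emph{sample a set at rate $\rho$} is to keep each element independently with probability $\rho$. If $\xi$ is the size of the sample and $\mu=\Ex\xi$, then
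\[
\Pr[\xi\ge t]\le 2^{-t}\ \ (t\ge 6\mu),\qquad
\Pr\bigl[\xi\notin[\mu/2,2\mu]\bigr]\le 2e^{-\mu/8},\qquad
\Pr[\xi\ge1]\ge\tfrac12\min\{1,\mu\}.
\]
We use the first two bounds only with $t\ge L^2$ and $\mu\ge L^2$, respectively. The resulting estimates therefore hold with high probability for polynomially many samples at once.

\subsection{From a Prediction to a Dense Subgraph}\label{sec:complete}

Deleting a minimum-degree node from a $z$-node graph preserves at least a $1-2/z$ fraction of its edges. Repeating this until $k$ nodes remain takes linear time and preserves at least the fraction
\begin{equation}\label{eq:trim}
\frac{k(k-1)}{z(z-1)}\ge\frac{k^2}{2z^2}.
\end{equation}
As in \cite{BNV}, we call this \emph{trimming}. A set with at most $k$ nodes is left unchanged. Since a set can always be padded, it suffices to output at most $k$ nodes.

\begin{proposition}[Completion]\label{prop:complete}
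Suppose that a nonempty set $S$ touches at least $t$ edges inside some set $H^\star$ of at most $k$ nodes. Given $S$, we can find in $O(m+n)$ time at most $k$ nodes that span at least $\frac{t}{16}\min\{1,k/|S|\}$ edges.
\end{proposition}

\begin{proof}
Let $U$ consist of the $k$ nodes of $V$ with largest $e(v,S)$. Then
\[
\sum_{v\in S}e(v,U)=\sum_{v\in U}e(v,S)\ge\sum_{v\in H^\star}e(v,S)\ge t.
\]
Let $S'$ consist of the $\min\{k,|S|\}$ nodes of $S$ with largest $e(v,U)$. The set $S'\cup U$ has at most $2k$ nodes and at least $\frac t2\min\{1,k/|S|\}$ edges. Trim it and apply \eqref{eq:trim}.
\end{proof}

\subsection{Building a Prediction from Small Tests}\label{sec:tests}

\paragraph{Two operations.}
The \emph{core} of a graph is what remains after repeatedly deleting nodes of degree less than $\gamma$. A \emph{run} of our algorithm maintains a prediction $X$, initially empty. It changes $X$ only through the following operations on subgraphs $F$ of $G$.

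\begin{itemize}
\item $\Test(F,S)$ does nothing if $|S|>2k$. Otherwise it adds the nodes of the core of $F\langle S\rangle$ to $X$. If now $|X|>k$, the run stops, and we say that it \emph{overflows}.
\item $\Clip(F,P)$ lets $W$ be the $2k$ nodes of $P\cap V(F)$ with largest degree in $F$, or all of them if there are fewer. Ties are broken by a fixed order. It calls $\Test(F,W)$ and returns $F-W$.
\end{itemize}

Given adjacency lists, $\Test$ takes time near-linear in the sizes of $S$ and $F\langle S\rangle$, and $\Clip$ takes time near-linear in the size of $F$.

\begin{lemma}\label{lem:test}
The operations have the following properties.
\begin{enumerate}[(i)]
\item Consider a call $\Test(F,S)$ with $|S|\le2k$, and a $z$-node subgraph $F'$ of $F\langle S\rangle$. At most $\gamma z$ edges of $F'$ lie outside the core of $F\langle S\rangle$. In particular, at any time after the call, at most $\gamma z$ edges of $F'$ have an endpoint outside $X$.
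\item After an overflow, we can find in $O(m+n)$ time at most $k$ nodes that span at least $\gamma k/64$ edges.
\item Suppose that $\Clip(F,P)$ does not overflow and that $|N_F(P\cap V(F))|\le q$. Then every node of $P$ in the returned graph has degree at most $2\gamma(1+q/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), charge each edge outside the core to the endpoint that is deleted first. Every node is charged fewer than $\gamma$ times.

For (ii), let $\Test(F,S)$ be the last call and let $C$ be the node set of its core. If $|C|\le3k$, then $k<|X|\le4k$. Since $X$ is a union of cores, $G[X]$ has minimum degree at least $\gamma$, so $e(X)\ge\gamma k/2$. If $|C|>3k$, take $S$ together with $k$ nodes of $C\setminus S$. Each of these $k$ nodes has at least $\gamma$ neighbors in $S$, so we get at least $\gamma k$ edges on at most $3k$ nodes. In both cases, trim and apply \eqref{eq:trim}.

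For (iii), we may assume $|W|=2k$, since otherwise no node of $P$ remains. As $|X|\le k$, there is a set $W_0\subseteq W\setminus X$ of size $k$. By (i), $F\langle W_0\rangle$ has at most $\gamma(k+q)$ edges. So some node of $W_0$ has degree at most $2\gamma(1+q/k)$ in $F$, and no remaining node of $P$ has a larger degree.
\end{proof}

\paragraph{The gap problem.}
Theorem~\ref{thm:main} will follow from the next statement.

\begin{proposition}\label{prop:general}
Densest $k$-subgraph has a randomized $\tO(m+n)$-time algorithm that achieves the ratio $\tO(\alpha_0)$ with high probability, whenever $\alpha_0\le n$ satisfies one of the following:
\begin{enumerate}[(a)]
\item $\alpha_0^2\ge k$ and $\alpha_0^2\ge n/k$;
\item $\alpha_0^3\ge k$ and $\alpha_0^3\ge (n/k)^2$;
\item $\alpha_0^3\ge k^2$, $\alpha_0^5\ge nk$, and $\alpha_0^7\ge (n/k)^3$.
\end{enumerate}
\end{proposition}

Fix one case that holds. Each case implies $\alpha_0\ge n^{1/5}$. Let $\alpha$ be the least power of two that is at least $L^3\alpha_0$, and put
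\[
d=\Lambda\alpha,\qquad D=4\gamma n/k.
\]
A \emph{scale} is a power of two $h$ with $d\le h\le96k$. For a scale $h$ we write $\lambda=h/\alpha$. This is a power of two, and $\lambda\ge\Lambda$. If any scale exists, then $k\ge\Lambda\alpha/96$. The extra factor $L^3$ in $\alpha$ ensures that every scale satisfies
\begin{align}
&h\le\alpha^2,\qquad D\le\alpha^2/L &&\text{in case (a),}\label{eq:a}\\
&h\le\alpha^3,\qquad D\le\alpha^2/L,\qquad D^2\le\alpha^3/L &&\text{in case (b),}\label{eq:b}\\
&h^2\le\alpha^3/2,\qquad Dh^2\le\alpha^5,\qquad D^3\le\alpha^7 &&\text{in case (c).}\label{eq:c}
\end{align}

Algorithm~\ref{alg:run} describes one run; its three predictors are defined below. By Lemma~\ref{lem:test}(iii), the graph $G'$ has maximum degree at most $D$.

\begin{algorithm}[ht]
\caption{One Run}\label{alg:run}
$X\gets\emptyset$ and $G'\gets\Clip(G,V)$\;
\ForEach{scale $h$}{
  \uIf{we are in case (c)}{$\ThreeSeeds(h)$\;}
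  \uElseIf{$h\le\alpha^2$}{$\OneHop(h)$\;}
  \Else{$\OneHop(\alpha^2)$ and $\TwoHops(h)$\;}
}
\Return the completion of $X$ in $G$ (Proposition~\ref{prop:complete}), or $\emptyset$ if $X=\emptyset$\;
\tcp{On overflow, return the set from Lemma~\ref{lem:test}(ii) instead.}
\end{algorithm}

Our running-time bounds hold for every input. We analyze the output under the following promise, which Section~\ref{sec:final} removes:
\begin{equation}\label{eq:promise}
\text{some set $H^\star$ of at most $k$ nodes has } e(H^\star)\ge 2L^3dk.
\end{equation}
A run \emph{succeeds} if it overflows, or if $X$ comes to touch at least $\gamma k$ edges inside $H^\star$. By Proposition~\ref{prop:complete} and Lemma~\ref{lem:test}(ii), a successful run returns a set with at least $\gamma k/64$ edges.

The set $X$ affects the sequence of calls only by ending it in an overflow, which counts as success. In the analysis we therefore regard all coins as tossed in advance, and we may assume that the run reaches the call under discussion.

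\paragraph{A nearly regular target.}
We first replace $H^\star$ by a subgraph that is easier to analyze. The algorithm does not compute this subgraph.

\begin{lemma}\label{lem:target}
Assume \eqref{eq:promise}. Either the run succeeds in line 1, or there are a scale $h$ and a bipartite subgraph $H$ of $G'$, with sides $A$ and $B$, such that:
\begin{enumerate}[(i)]
\item $h/K\le|A|,|B|\le h$;
\item all degrees in $H$ lie in $[d,Kd]$;
\item the run succeeds if $|X\cap B|\ge\lambda$ at some point.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the run has not succeeded after line 1. Among the edges inside $H^\star$ that $\Clip$ deleted, fewer than $\gamma k$ are touched by $X$, and at most $\gamma k$ are not, by Lemma~\ref{lem:test}(i). So $G'$ has a subgraph $F$ with $V(F)\subseteq H^\star$ and exactly $\ell=L^3dk$ edges.

Nodes of $F$-degree less than $\ell/(2k)$ touch at most $\ell/2$ edges. Some bipartition of the other nodes cuts at least $\ell/4$ edges. Split each side into at most $L$ classes according to $\lfloor\log_2\deg_F\rfloor$. We obtain disjoint classes $A_1$ and $B_1$ with at least $\ell/(4L^2)$ edges between them. Their $F$-degrees lie in $[s,2s)$ and $[t,2t)$, respectively, and we name the classes so that
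\[
d_1:=\frac{\ell}{4k}=\frac{L^3d}{4}\le s\le t.
\]
Put $h_1=2\ell/t\le8k$. Then $|B_1|\le h_1$ and $|A_1|\le 2\ell/s=h_1t/s$. Also,
\[
h_1\ge|B_1|\ge\frac{\ell}{4L^2|A_1|}\ge\frac{s}{8L^2}\ge L^2.
\]

Sample $A_1$ at rate $s/t$. Then sample the edges between the kept nodes and $B_1$ at rate $d_1/s$. The degree of each node $v$ of the resulting graph is binomial with mean $\mu_v\le2d_1$, and
\[
\sum_{v\in B_1}\mu_v\ge\frac{\ell}{4L^2}\cdot\frac{d_1}{t}=\frac{h_1Ld}{32}.
\]
With high probability, at most $6h_1$ nodes of $A_1$ are kept, all degrees are at most $12d_1\le Kd$, and each $v\in B_1$ has degree at least $\mu_v/2-L^2$. Fix such an outcome. It has at least $h_1(Ld/64-L^2)\ge36h_1d$ edges.

Let $h$ be the power of two in $[6h_1,12h_1)$. The sampled graph has at most $h$ nodes on each side and at least $3hd$ edges. Repeatedly delete nodes of degree less than $d$. This leaves a graph $H$ with at least $hd$ edges and with sides $A\subseteq A_1$ and $B\subseteq B_1$. It satisfies (ii), and hence (i). Since $d\le|A|\le h\le96k$, the number $h$ is a scale.

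Finally, every node of $B$ has $F$-degree at least $t=2\ell/h_1\ge dk/h$. So any $\lambda$ nodes of $B$ touch at least $\lambda dk/(2h)=\Lambda k/2\ge\gamma k$ edges inside $H^\star$. This proves (iii).
\end{proof}

In the success analyses below, $H$, $A$, and $B$ are as in Lemma~\ref{lem:target}, and we call its $h$ the \emph{target scale}. Line 1 is deterministic, so these objects do not depend on the coins of the run.

\begin{lemma}\label{lem:harvest}
Let $h$ be the target scale. If the run calls $\Test(G',S)$ with $|S|\le2k$ and $|S\cap B|\ge2\lambda$, then it succeeds.
\end{lemma}

\begin{proof}
Otherwise $|X\cap B|<\lambda$ after the call, so at least $\lambda$ nodes of $S\cap B$ lie outside $X$. They touch at least $\lambda d=\Lambda h>2\gamma h$ edges of $H$. Since $H$ has at most $2h$ nodes, this contradicts Lemma~\ref{lem:test}(i).
\end{proof}

\subsection{Predictors with One Seed}\label{sec:one}

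Both predictors in this section choose seeds by sampling $V(G')$ at rate $1/h$. For each seed $v$, they form a set $S$ with fresh coins and call $\Test(G',S)$.
\begin{itemize}
\item $\OneHop(h)$ forms $S$ by sampling $N_{G'}(v)$ at rate $h/\alpha^2$.
\item $\TwoHops(h)$ forms $S$ by sampling $N_{G'}(N_{G'}(v))$ at rate $h/\alpha^3$.
\end{itemize}

\begin{lemma}\label{lem:one}
In cases (a) and (b), a run takes expected time $\tO(m+n)$. Under \eqref{eq:promise}, it succeeds with probability at least $L^{-17}$.
\end{lemma}

\begin{proof}
In expectation, $\OneHop(h)$ reads at most
\[
\frac1h\sum_v\deg(v)\left(1+\frac{h}{\alpha^2}D\right)\le 2m\left(1+\frac{D}{\alpha^2}\right)
\]
edges, and $\TwoHops(h)$ reads at most
\[
\frac1h\sum_v\deg(v)\left(1+D+\frac{h}{\alpha^3}D^2\right)\le2m\left(1+\frac Dh+\frac{D^2}{\alpha^3}\right).
\]
Both quantities are $O(m)$ by \eqref{eq:a} and \eqref{eq:b}, because $\TwoHops$ is called only in case (b) with $h>\alpha^2$. There are $O(L)$ scales, which gives the time bound.

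For a fixed seed, each predictor has $\Ex|S|\le h/L\le96k/L$. Thus all the sets $S$ have size at most $2k$ with high probability. Now let $h$ be the target scale. Call $v\in B$ \emph{expanding} if $|N_H(N_H(v))|\ge4\alpha^2$.

\emph{Case 1: $h\le\alpha^2$.} With probability at least $1/(2K)$, some seed $v$ of $\OneHop(h)$ lies in $A$. Its set satisfies $\Ex|S\cap B|\ge dh/\alpha^2=\Lambda\lambda$. So $|S\cap B|\ge2\lambda$ with high probability, and Lemma~\ref{lem:harvest} applies.

\emph{Case 2: $h>\alpha^2$ and at least half of $B$ is expanding.} With probability at least $1/(4K)$, some seed of $\TwoHops(h)$ is expanding. Its set satisfies $\Ex|S\cap B|\ge4\alpha^2\cdot h/\alpha^3=4\lambda$. Again Lemma~\ref{lem:harvest} applies with high probability.

\emph{Case 3: $h>\alpha^2$ and more than half of $B$ is not expanding.} Let $B'$ be the set of non-expanding nodes, so that $|B'|\ge h/(2K)$. We use the call $\OneHop(\alpha^2)$. It tests the entire neighborhood of each seed, which has size at most $D\le h/L\le2k$.

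Fix $v\in B'$. The graph $H\langle N_H(v)\rangle$ has at most $Kd+4\alpha^2\le5\alpha^2$ nodes. Hence at most $5\gamma\alpha^2$ of its edges lie outside the core of $G'\langle N_{G'}(v)\rangle$. Let $A_v$ be the set of nodes in $N_H(v)$ that have at least $d/2$ of their $H$-edges in this core. Every other node of $N_H(v)$ has more than $d/2$ of its $H$-edges outside the core. There are therefore at most $10\gamma\alpha^2/d\le d/2$ other nodes, and so $|A_v|\ge d/2$.

Let $J$ be the set of seeds in $B'$, and let $\xi=|\bigcup_{v\in J}A_v|$. A node $x\in A$ lies in $c_x\le Kd\le\alpha^2$ of the sets $A_v$, so it is counted in $\xi$ with probability at least $c_x/(2\alpha^2)$. Thus
\[
\Ex\xi\ge\frac{|B'|\cdot d/2}{2\alpha^2}\ge\frac{\Lambda\lambda}{8K}.
\]
Moreover, $\xi\le Kd|J|$, and $\Ex|J|^2\le2(h/\alpha^2)^2$ because $h>\alpha^2$. Hence $\Ex\xi^2\le2K^2\Lambda^2\lambda^2$. The Paley--Zygmund inequality gives
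\[
\Pr\left[\xi\ge\frac{\Lambda\lambda}{16K}\right]\ge\frac{(\Ex\xi)^2}{4\,\Ex\xi^2}\ge\frac1{512K^4}\ge L^{-17}.
\]
Every node counted in $\xi$ has at least $d/2$ neighbors, in $H$, that belong to $X\cap B$. The degrees in $H$ are at most $Kd$. So on this event,
\[
|X\cap B|\ge\frac{\xi}{2K}\ge\frac{\Lambda\lambda}{32K^2}\ge\lambda,
\]
and the run succeeds.
\end{proof}

\subsection{A Predictor with Three Seeds}\label{sec:three}

Algorithm~\ref{alg:three} handles case (c). Its final test looks at common neighbors of the seeds $u$ and $w$, using only their edges into the neighborhood of the seed $v$. The first $\Clip$ keeps the total work small. The second keeps the final tested set within the size limit $2k$.

\begin{algorithm}[ht]
\caption{$\ThreeSeeds(h)$}\label{alg:three}
$\lambda\gets h/\alpha$, \ $\rho_R\gets\lambda/\alpha$, \ $\rho_Y\gets\lambda^2/\alpha$\;
Independently put each node of $G'$ in $R$ with probability $\rho_R$, in $Y$ with probability $\rho_Y$, and in neither set otherwise\;
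\lIf{some node has more than $6D\rho_R$ neighbors in $R$ or more than $6D\rho_Y$ neighbors in $Y$, in $G'$}{\Return}
$F_0\gets$ the bipartite subgraph of $G'$ between $R$ and $Y$\;
\ForEach{$v$ in a sample of $Y$ at rate $1/\lambda^3$}{
  $F_1\gets\Clip\bigl(F_0\langle N_{F_0}(v)\rangle,\,Y\bigr)$\;
  \ForEach{$u$ in a fresh sample of $N_{F_0}(v)$ at rate $1/\lambda$}{
    $F_2\gets\Clip\bigl(F_1\langle N_{F_1}(u)\rangle,\,R\bigr)$\;
    \ForEach{$w$ in a fresh sample of $R\cap V(F_2)$ at rate $1/\lambda$}{
      $\Test\bigl(F_2,N_{F_2}(w)\bigr)$\;
    }
  }
}
\end{algorithm}

Line 2 is well defined, since $\rho_R\le\rho_Y=h^2/\alpha^3\le1/2$ by \eqref{eq:c}.

\begin{lemma}\label{lem:three-time}
In case (c), a run takes expected time $\tO(m+n)$.
\end{lemma}

\begin{proof}
Fix a scale $h$. For a first seed $v$, let $m_v$ be the number of edges of $F_0\langle N_{F_0}(v)\rangle$. This equals the number of walks $v,x,y$ in $F_0$.

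The graph $G'$ has at most $2mD$ walks $v,x,y$ with $y\ne v$. Each is counted in $\sum_v m_v$ with probability $\lambda^{-3}\rho_Y\rho_R\rho_Y=h^2/\alpha^5$. It has at most $2m$ walks with $y=v$, each counted with probability $\lambda^{-3}\rho_Y\rho_R=1/\alpha^2$. Thus
\begin{equation}\label{eq:walks}
\Ex\sum_v m_v\le2m\left(\frac{Dh^2}{\alpha^5}+\frac1{\alpha^2}\right).
\end{equation}

Condition on $R$, $Y$, and the first seeds, and suppose that the check in line 3 is passed. By Lemma~\ref{lem:test}(iii), every node of $Y$ has degree at most
\[
\Delta=2\gamma\left(1+\frac{6D\rho_R}{k}\right)
\]
in $F_1$, and hence also in $F_2$. For $F\in\{F_1,F_2\}$, it follows that
\[
\sum_{x\in R\cap V(F)}\bigl|E(F\langle N_F(x)\rangle)\bigr|=\sum_{y\in Y\cap V(F)}\deg_F(y)^2\le\Delta\,|E(F)|.
\]
So each of the two inner loops multiplies the expected total number of edges by at most $\Delta/\lambda=\tO(1+D/(\alpha k))$. The expected work for the seed $v$ is therefore $\tO\bigl(1+m_v(1+\Delta/\lambda)^2\bigr)$. By \eqref{eq:walks}, the expected time is $\tO(m+n)$ plus
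\[
\tO\left(m\left(\frac{Dh^2}{\alpha^5}+\frac1{\alpha^2}+\frac{D^3h^2}{\alpha^7k^2}+\frac{D^2}{\alpha^4k^2}\right)\right).
\]
All four terms in the inner parentheses are $O(1)$, by \eqref{eq:c}, $h\le96k$, and $k\ge\alpha$. Summing over the $O(L)$ scales finishes the proof.
\end{proof}

\begin{lemma}\label{lem:three-success}
In case (c), under \eqref{eq:promise}, a run succeeds with probability at least $L^{-17}$.
\end{lemma}

\begin{proof}
Consider $\ThreeSeeds(h)$ at the target scale. Let $H_0$ be the subgraph of $H$ between $A_0=A\cap R$ and $B_0=B\cap Y$. Since $D\ge d$, we have $D\rho_Y\ge D\rho_R\ge\Lambda\lambda$. With high probability, the check in line 3 is passed and
\begin{align*}
&|A_0|\le2\lambda^2, && \Lambda\lambda^2/2\le\deg_{H_0}(x)\le2K\Lambda\lambda^2\quad\text{for }x\in A_0,\\
&|B_0|\ge\lambda^3/(2K), && \Lambda\lambda/2\le\deg_{H_0}(y)\le2K\Lambda\lambda\quad\text{for }y\in B_0.
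\end{align*}
Condition on such an outcome, and define the integers
\[
a=\Lambda\lambda/4,\qquad c=\Lambda^2\lambda/32,\qquad z=3K\Lambda\lambda^2.
\]
The $H_0$-degrees in $B_0$ lie in $[2a,8Ka]$. By the choice of $\Lambda$,
\begin{equation}\label{eq:slack}
3\gamma z\le ac/4,\qquad a+\lambda\le c/8,\qquad \lambda\le a/8.
\end{equation}

\emph{Step 1: the first two seeds.}
Call two nodes of $A_0$, possibly equal, \emph{close} if they have at least $c$ common neighbors in $H_0$. An edge $uv$ of $H_0$, with $u\in A_0$, is \emph{good} if at least $a$ nodes of $N_{H_0}(v)$ are close to $u$.

Fix $u\in A_0$. There are at most $c|A_0|\le2c\lambda^2$ walks $u,v,x$ in $H_0$ with $x$ not close to $u$. An edge $uv$ that is not good begins more than $a$ of these walks. So the number of such edges at $u$ is at most
\[
\frac{2c\lambda^2}{a}=\frac{\Lambda\lambda^2}{4}\le\frac{\deg_{H_0}(u)}2.
\]
Hence at least half of the edges of $H_0$ are good, which gives at least $a|B_0|$ good edges.

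Nodes of $B_0$ with fewer than $a/2$ good edges account for at most $a|B_0|/2$ of them. Since degrees in $B_0$ are at most $8Ka$, at least $|B_0|/(16K)\ge\lambda^3/(32K^2)$ nodes of $B_0$ have $a/2$ or more good edges. With probability at least $1/(64K^2)$, one of these nodes is a first seed $v$. Given this, with probability at least $1/2$ some second seed $u$ for $v$ forms a good edge $uv$. Condition on such a pair.

\emph{Step 2: the two clips.}
Choose $a$ nodes of $N_{H_0}(v)$ that are close to $u$. For each of them, choose $c$ edges of $H_0$ that lead into $N_{H_0}(u)$. These edges form a graph $M$ with $ac$ edges and at most $a+2K\Lambda\lambda^2\le z$ nodes.

The graph $M$ is contained in $F_0\langle N_{F_0}(v)\rangle$, which is the input of the first $\Clip$. Suppose that an edge $xy$ of $M$, with $y\in B_0$, survives this call. Then $uy$ is also an edge of $F_1$, so $xy$ belongs to $F_1\langle N_{F_1}(u)\rangle$, the input of the second $\Clip$. Consequently, every edge of $M$ either lies in $F_2$ or was tested and deleted by one of the two calls.

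By Lemma~\ref{lem:test}(i), at most $2\gamma z\le ac/4$ of the deleted edges have their $B$-endpoint outside $X$. At most $a|X\cap B|$ of them have it inside $X$. If more than $ac/2$ edges were deleted, then $|X\cap B|>c/4\ge\lambda$, and the run succeeds. We may therefore assume that the graph $M'=M\cap F_2$ has at least $ac/2$ edges.

\emph{Step 3: the third seed.}
Call a node of $B_0$ \emph{heavy} if its degree in $M'$ is at least $3\gamma$. The other nodes of $B_0$ touch at most $3\gamma z\le ac/4$ edges of $M'$. So at least $ac/4$ edges of $M'$ end at heavy nodes.

The graph $M$ has $a$ nodes in $A_0$, each of degree $c$. Hence at least $a/8$ of them have $c/8$ or more heavy neighbors in $M'$. These nodes are determined before the third seeds for $(v,u)$ are drawn. Since $a/8\ge\lambda$, one of them is a third seed $w$ with probability at least $1/2$.

The test for $w$ respects the size limit. Indeed, $|N_{F_1}(u)|\le6D\rho_Y\le6\alpha^2$ by \eqref{eq:c}. Lemma~\ref{lem:test}(iii) and the bound $k\ge\Lambda\alpha/96$ then give
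\[
|N_{F_2}(w)|\le2\gamma(1+6\alpha^2/k)\le2k.
\]
Suppose that $|X\cap B|<\lambda$ after this test. By \eqref{eq:slack}, we can pick $a$ heavy neighbors of $w$ in $M'$ that lie outside $X$. Their edges in $M'$ form a subgraph of $F_2\langle N_{F_2}(w)\rangle$ with at most $2a$ nodes and at least $3\gamma a$ edges. Each of these edges has an endpoint outside $X$, contradicting Lemma~\ref{lem:test}(i). Thus the run succeeds.

Altogether, the success probability is at least $(1-o(1))/(256K^2)\ge L^{-17}$.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:final}

It remains to remove the promise. We do so by sampling edges until the optimum has the promised size.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\tau=4L^3d=\tO(\alpha_0)$. Our first candidate is the set of endpoints of any $\min\{m,\lfloor k/2\rfloor\}$ edges. If $\Opt\le\tau k$, this is a $3\tau$-approximation.

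Next, for each $\pi\in\{1,1/2,\dots,2^{-L}\}$, form $G_\pi$ by sampling $E$ at rate $\pi$, and perform $L^{20}$ independent runs on $G_\pi$. Abandon any run that exceeds $L^{18}$ times the expected-time bound of Lemma~\ref{lem:one} or Lemma~\ref{lem:three-time}. Among the first candidate and the outputs of the runs, return the set with the most edges in $G$. The total time is $\tO(m+n)$.

Suppose that $\Opt>\tau k$. Since $\Opt\le kn$, one of the rates satisfies $\tau k\le\pi\,\Opt<2\tau k$. With high probability, an optimal set keeps at least $\tau k/2$ edges in $G_\pi$, so $G_\pi$ satisfies \eqref{eq:promise}. By Lemmas~\ref{lem:one} and~\ref{lem:three-success} and Markov's inequality, each run on $G_\pi$ then succeeds within its time limit with probability at least $L^{-17}-L^{-18}\ge L^{-18}$. So with high probability, some run returns a set $Z$ with at least $\gamma k/64$ edges in $G_\pi$.

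A fixed set with at most $\gamma k/(384\pi)$ edges in $G$ has $\gamma k/64$ or more edges in $G_\pi$ with probability at most $2^{-\gamma k/64}$. There are at most $(n+1)^k$ sets of at most $k$ nodes, and $\gamma=L^2$. With high probability, this happens for none of them. Therefore, in $G$,
\[
e(Z)>\frac{\gamma k}{384\pi}>\frac{\gamma\,\Opt}{768\,\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 3 is case (a) of Proposition~\ref{prop:general} with $\alpha_0=\Theta(n^{1/4})$.

For Part 2, take $\alpha_0=n^{2/7}$. Case (c) holds for $n^{1/3}\le k\le n^{3/7}$, case (a) for $n^{3/7}\le k\le n^{4/7}$, and case (b) for $n^{4/7}\le k\le n^{6/7}$. For larger $k$, Proposition~\ref{prop:complete} with $S=V$ gives the ratio $16n/k\le16n^{1/7}$.

For Part 1, only $k<n^{1/3}$ remains. If $k\le n^{3/10}$, then any $\min\{m,\lfloor k/2\rfloor\}$ edges give the ratio $O(k)$. Otherwise case (c) holds with $\alpha_0=n^{3/10}$, because
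\[
k^2\le n^{2/3}\le\alpha_0^3,\qquad nk\le n^{4/3}\le\alpha_0^5,\qquad (n/k)^3\le n^{21/10}=\alpha_0^7.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We may assume $m\ge1$, so that $|H^\star|\ge2$. For each size $k'=\min\{2^i,k\}$ with $1\le i\le L$, run the algorithm of Theorem~\ref{thm:main}, and also complete $S$ by Proposition~\ref{prop:complete}. Return the densest set found.

One of these sizes satisfies $|H^\star|\le k'\le2|H^\star|$. For this size, Theorem~\ref{thm:main} gives $e(H^\star)/\tO(n^{3/10})$ edges on $k'$ nodes, and hence density $\ds(H^\star)/\tO(n^{3/10})$.

For the other bound we use the argument of \cite[Proposition~1]{BNV}. Optimality of $H^\star$ implies $e(H^\star\setminus S)\le\ds(H^\star)\,|H^\star\setminus S|=(1-r)\,e(H^\star)$. So $S$ touches at least $r\,e(H^\star)$ edges inside $H^\star$, and its completion has density at least
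\[
\frac{r\,e(H^\star)}{16k'}\min\left\{1,\frac{k'}{|S|}\right\}
=\frac{\ds(H^\star)}{16}\min\left\{\frac{r|H^\star|}{k'},\,p\right\}
\ge\frac{\min\{p,r\}}{32}\,\ds(H^\star).\qedhere
\]
\end{proof}

\section{Conclusion}

A graph can supply, in near-linear time, a prediction that is good enough for an $\tO(n^{3/10})$-approximation of its densest $k$-subgraph. This gives learning-augmented algorithms for the size-constrained problem a worst-case guarantee within nearly the same time budget. The results are asymptotic: the logarithmic factors are large and have not been optimized, and we report no experiments.

We do not prove that the exponent $3/10$ is optimal. Our bound is worst at $k=n^{3/10}$, where the work of the innermost loop of Algorithm~\ref{alg:three} reaches the size of the graph. Whether near-linear time suffices for the ratio $n^{1/4+\epsilon}$ at every $k$ remains open.

\begin{thebibliography}{99}

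\bibitem{AITT}
Yuichi Asahiro, Kazuo Iwama, Hisao Tamaki, and Takeshi Tokuyama.
\newblock Greedily finding a dense subgraph.
\newblock {\em Journal of Algorithms}, 34(2):203--221, 2000.

\bibitem{BCCFV}
Aditya Bhaskara, Moses Charikar, Eden Chlamt\'a\v{c}, Uriel Feige, and Aravindan Vijayaraghavan.
\newblock Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph.
\newblock In {\em STOC}, pages 201--210, 2010.

\bibitem{BNV}
Thai Bui, Luan Nguyen, and Hoa~T. Vu.
\newblock Fast and simple densest subgraph with predictions.
\newblock arXiv:2505.12600, 2025.

\bibitem{Charikar}
Moses Charikar.
\newblock Greedy approximation algorithms for finding dense components in a graph.
\newblock In {\em APPROX}, pages 84--95, 2000.

\bibitem{FKP}
Uriel Feige, Guy Kortsarz, and David Peleg.
\newblock The dense $k$-subgraph problem.
\newblock {\em Algorithmica}, 29(3):410--421, 2001.

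\bibitem{FS}
Jacob Fox and Benny Sudakov.
\newblock Dependent random choice.
\newblock {\em Random Structures \& Algorithms}, 38(1--2):68--99, 2011.

\bibitem{GKT}
David Gibson, Ravi Kumar, and Andrew Tomkins.
\newblock Discovering large dense subgraphs in massive graphs.
\newblock In {\em VLDB}, pages 721--732, 2005.

\bibitem{GL}
Doron Goldstein and Michael Langberg.
\newblock The dense $k$ subgraph problem.
\newblock arXiv:0912.5327, 2009.

\bibitem{GT}
Elena Grigorescu and Mehrshad Taziki.
\newblock A linear-time approximation scheme for the densest subgraph problem.
\newblock arXiv:2608.11094, 2026.

\bibitem{KLLW}
Michael Kapralov, Jakub {\L}\c{a}cki, Silvio Lattanzi, and Guy Weissenberg.
\newblock Constant-factor local approximation for bipartite densest subgraph.
\newblock arXiv:2610.24114, 2026.

\bibitem{KP}
Guy Kortsarz and David Peleg.
\newblock On choosing a dense subgraph.
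\newblock In {\em FOCS}, pages 692--701, 1993.

\bibitem{Manurangsi}
Pasin Manurangsi.
\newblock Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph.
\newblock In {\em STOC}, pages 954--961, 2017.

\bibitem{MTVV}
Andrew McGregor, David Tench, Sofya Vorotnikova, and Hoa~T. Vu.
\newblock Densest subgraph in dynamic graph streams.
\newblock In {\em MFCS}, pages 472--482, 2015.

\bibitem{PMDC}
Dimitris Papailiopoulos, Ioannis Mitliagkas, Alexandros Dimakis, and Constantine Caramanis.
\newblock Finding dense subgraphs via low-rank bilinear optimization.
\newblock In {\em ICML}, 2014.

\end{thebibliography}

\end{document}
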